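\documentclass[3p,twocolumn]{elsarticle}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{enumerate}
\usepackage{thmtools}
\usepackage{thm-restate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\LZtrip}{LZ\textsubscript{3}}
\newcommand{\Bnon}{\hat{B}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\begin{frontmatter}
\title{Comparison of LZ77-type Encodings by Bit Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the four standard variants of LZ77 (pairs or triples, with or without overlaps) by the bit size of their variable-length encodings, a problem left open by Kosolobov and Shur. The alphabet is fixed, the window is unbounded, and offsets and lengths are written in a code such as the Elias $\delta$-code. For a string of length $n$, let $B$ and $B_3$ be the minimal bit sizes for pairs and triples, and let $\Bnon$ and $\Bnon_3$ be their analogs without overlaps. We prove the following:\\
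\indent $\bullet$ the four sizes differ by $O(n/\log^* n)$; moreover, no finite-state LZ77 format spending at least $\log d-O(1)$ bits on each reference with offset $d$ saves more than $O(n/\log^* n)$ bits over any of them;\\
\indent $\bullet$ $\Bnon-B=O(\min\{B\log(2+\frac nB),\frac{n}{\log^* n}\})$, and likewise for triples; this is tight for $\log^2 n\le B\le n$.\\
Thus, with bit-optimal parsing, all variants have the same compression ratio on every infinite sequence. The equivalence does not extend to greedy parsing or to a change of the reading direction. Over ten letters, any one of the four greedy parsings can take $\Omega(n)$ bits while the other three take $o(n)$. Reversing a binary string can raise the minimal sizes from $o(n)$ to $n-o(n)$.
\end{abstract}
\begin{keyword}
LZ77 \sep lossless data compression \sep bit-optimal parsing \sep non-overlapping phrases \sep individual sequences
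\end{keyword}

\end{frontmatter}

\section{Introduction}

The name LZ77 covers a family of compression methods going back to~\cite{LZ76,LZ77}. Each of them cuts the input into phrases and replaces a phrase with a reference to an earlier occurrence, given by a length and an offset. A reference may be followed by an explicit letter (``triples'') or not (``pairs''), and the occurrence may or may not be allowed to overlap the phrase. The four resulting variants are often treated as interchangeable.

Kosolobov and Shur~\cite{KS} tested this belief on the numbers of phrases. They proved that pairs and triples are within a factor of $2$ of each other. They also proved that, for a string of length $n$ over $\sigma$ letters, forbidding overlaps multiplies the number $z$ of phrases by $O(\log(2+\frac{n}{z\log_\sigma z}))$, and that both bounds are tight. In particular, if each phrase takes $\Theta(\log n)$ bits, overlaps can save $\Omega(n)$ bits. Tight logarithmic gaps between numbers of phrases have since been found for LZ-End and grammars~\cite{BilleEtAl} and for string reversal~\cite{ShibataFujie}.

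Actual compressors use variable-length codes, so that a reference to a close occurrence is cheaper than a reference to a remote one. The comparison of the variants in this setting was singled out in~\cite{KS} as an apparently harder problem. The closest results compare greedy and bit-optimal parsings. Ferragina, Nitto, and Venturini~\cite{FNV} showed how to compute the latter and proved that the ratio of the two bit sizes is unbounded; Kosolobov~\cite{Kosolobov} proved that its worst-case value on a fixed alphabet is $\Theta(\frac{\log n}{\log\log\log n})$. It is also classical that Lempel--Ziv codes attain the entropy of stationary ergodic sources and are asymptotically no worse than finite-state encoders on individual sequences~\cite{Shields,WynerZiv,LZ78}. This does not settle the comparison, since on an individual sequence LZ77 can be far better than every finite-state encoder.

We solve the problem for fixed alphabets. Suppose that an offset $d$ is written in $\log d+O(\log\log d)$ bits and a length $\ell$ in $\Theta(\log\ell)$ bits, as in the Elias $\delta$-code~\cite{Elias75}.\footnote{Logarithms are binary, and $\log^* n$ is the number of times one must apply $\log$ to $n$ to get a number not exceeding $1$.} Denote by $B$ and $B_3$ the minimal bit sizes of the encodings of a given string by pairs and by triples, and by $\Bnon$ and $\Bnon_3$ the minima without overlaps.

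Our first theorem compares these numbers with a much wider class of encodings. In a \emph{finite-state format} (see Section~\ref{SectPrelim}), the code for the next phrase may depend on a state from a finite set and on a bounded number of preceding letters. This allows, for instance, overlaps, mixtures of pairs and triples, switching among finitely many Huffman tables, and context modeling of letters.

\begin{restatable}{thm}{thmmain}\label{MainTheorem}
Fix an alphabet and a finite-state format that spends at least $\log d-O(1)$ bits on each reference with offset $d$. If a string of length $n$ has an encoding of $\beta$ bits in this format, then each of $B,\Bnon,B_3,\Bnon_3$ is at most $\beta+O(n/\log^* n)$. In particular, these four numbers differ by $O(n/\log^* n)$.
\end{restatable}

So every infinite sequence has a well-defined LZ77 compression ratio: the upper limit of $B/n$ over its prefixes depends neither on the variant nor on the choice of the codes described above, and no format from the theorem improves it. The same holds for the lower limit. The rate of convergence is extremely slow, but it is the true one.

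\begin{restatable}{thm}{thmtight}\label{TightTheorem}
Denote
$$
\Phi(n,\beta)=\min\Big\{\beta\log\Big(2+\frac n\beta\Big),\ \frac{n}{\log^* n}\Big\}.
$$
Every string of length $n$ over a fixed alphabet satisfies $0\le\Bnon-B\le O(\Phi(n,B))$. For all sufficiently large $n$ and all $\beta$ with $\log^2n\le\beta\le n$, there is a binary string of length $n$ with $B=O(\beta)$ and $\Bnon-B=\Omega(\Phi(n,\beta))$. Both claims also hold for $B_3$ and $\Bnon_3$.
\end{restatable}

These two theorems are our main results. Two more show where the equivalence ends. First, it fails for the greedy parsings studied in~\cite{KS}; in particular, allowing overlaps can destroy compression.

\begin{restatable}{thm}{thmgreedy}\label{GreedyTheorem}
For each of the four greedy parsings, there are arbitrarily long strings over ten letters on which it takes $\Omega(n)$ bits while the other three take $O(n\frac{\log\log n}{\log n})$ bits, and also such strings with the two bounds exchanged. On the other hand, over a fixed alphabet, if one greedy parsing takes $o(n\frac{\log\log n}{\log n})$ bits, then all four take $o(n)$ bits.
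\end{restatable}

Second, the common ratio of the bit-optimal encodings depends on the reading direction.

\begin{restatable}{thm}{thmreverse}\label{ReverseTheorem}
There are arbitrarily long binary strings for which $B,\Bnon,B_3,\Bnon_3$ are at least $n-o(n)$, while for the reversed strings all four numbers are $o(n)$.
\end{restatable}

Reversal can multiply the number of phrases by $\Theta(\log n)$~\cite{ShibataFujie}. However, by the bounds in terms of substring complexity~\cite{KNP}, it cannot turn $o(n/\log n)$ phrases into $\Omega(n/\log n)$. Hence Theorem~\ref{ReverseTheorem} has no analog for fixed-length codes. It is closer in spirit to the ``one-bit catastrophe'' of LZ78~\cite{LagardePerifel}.

Section~\ref{SectPrelim} contains definitions and standard tools. Theorems~\ref{MainTheorem} and~\ref{TightTheorem} are proved in Section~\ref{SectOptimal}, Theorem~\ref{GreedyTheorem} in Section~\ref{SectGreedy}, and Theorem~\ref{ReverseTheorem} in Section~\ref{SectReverse}. Open problems are listed in Section~\ref{SectConclusion}.

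\section{Preliminaries}\label{SectPrelim}

We consider strings $s=s[1..n]$ over a fixed alphabet of size $\sigma\ge2$. Hidden constants may depend on $\sigma$ and on the codes and formats involved. We write $[i..j]$ for $\{i,i{+}1,\ldots,j\}$.

A \emph{parsing} of $s$ is a decomposition of $s$ into nonempty \emph{phrases}, each supplied with a \emph{token} $(d,\ell,u)$, where $u$ is a letter or the empty string. The phrase starting at position $i$ must equal $s[i{-}d..i{-}d{+}\ell{-}1]\,u$. Its first $\ell$ letters are \emph{copied} from the \emph{source} $s[i{-}d..i{-}d{+}\ell{-}1]$. The \emph{offset} $d$ belongs to $[1..i{-}1]$ if $\ell>0$, and $d=0$ otherwise. The token is \emph{overlapping} if $d<\ell$.

Following~\cite{KS}, we call a parsing \emph{LZ-type} if each token has $\ell=0$ or empty $u$, and \emph{\LZtrip-type} if each $u$ is a letter. If, in addition, there are no overlapping tokens, the parsing is \emph{novLZ-type} or \emph{nov\LZtrip-type}, respectively.

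Fix a prefix code for offsets $d\ge1$ with codeword lengths between $\log d$ and $\log d+O(\log\log(d+3))$, and a prefix code for lengths $\ell\ge0$ with codeword lengths $\Theta(\log(\ell+2))$. In each of the four types, a token is encoded by the codeword of $\ell$, then the codeword of $d$ if $\ell>0$, and then $\lceil\log\sigma\rceil$ bits for $u$ if $u$ is a letter. The numbers $B,\Bnon,B_3,\Bnon_3$ are the minimal bit sizes of LZ-, novLZ-, \LZtrip-, and nov\LZtrip-type parsings. To \emph{spell} a substring is to make each of its letters a phrase with $\ell=0$; this takes $O(1)$ bits per letter.

Pairs and triples are easily converted into each other: one either makes the last copied letter explicit or detaches the explicit letter. This changes the bit size by at most a constant factor and creates no overlaps.

The \emph{greedy} parsing of each type (called the LZ, novLZ, \LZtrip, or nov\LZtrip{} parsing) is built from left to right by taking the longest possible phrase with the smallest possible offset. It has the least number of phrases among the parsings of its type~\cite[Lem.~2]{KS}.

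A \emph{finite-state format} consists of a finite set of states with an initial state, an integer $k$, and a family of prefix codes, one for each state and each string of at most $k$ letters. Every codeword specifies a token and the next state. The decoder reads a codeword of the code determined by the current state and the last $k$ decoded letters (all of them if there are fewer), outputs the phrase, and changes the state. The four encodings above are formats with one state and $k=0$.

We need three standard facts. The first is the doubling argument used in~\cite{KS}.

\begin{lemma}\label{Doubling}
A phrase with an overlapping token $(d,\ell,u)$ can be replaced with non-overlapping pairs, or with non-overlapping triples, of total size $O(\log^2(\ell+2))$ bits.
\end{lemma}
\begin{proof}
The copied part together with the $d$ preceding letters has period $d$. Cut the copied part into pieces of lengths $d,2d,4d,\ldots$ (the last one may be shorter) and copy them with offsets $d,2d,4d,\ldots$ There are $O(\log(\ell+2))$ pieces, and all offsets are at most $2\ell$.
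\end{proof}

The second fact is the analysis of interval coding due to Elias~\cite{Elias87} and Willems~\cite{Willems}.

\begin{lemma}\label{Interval}
Let $v_1,\ldots,v_m$ be disjoint nonempty substrings of $s$, listed from left to right. Let $d_i$ be the distance between the starting positions of $v_i$ and the last earlier $v_j$ equal to $v_i$; put $d_i=1$ if there is no such $v_j$. If a function $c$ on strings satisfies $\sum_v2^{-c(v)}\le1$, then
$$
\sum_i\log d_i\le\sum_ic(v_i)+m\log\frac nm .
$$
\end{lemma}
\begin{proof}
For each $v$, the sum of $d_i$ over all $v_i=v$ is at most $n$. Hence $\sum_id_i2^{-c(v_i)}\le n$, and the concavity of $\log$ gives $\sum_i\log(d_i2^{-c(v_i)})\le m\log\frac nm$.
\end{proof}

\begin{lemma}\label{Equalities}
Let $X$ be a uniformly random binary string. A system of equalities $X[x]=X[y]$, with $x\ne y$ in each, that involves at least $m$ distinct positions holds with probability at most $2^{-m/2}$.
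\end{lemma}
\begin{proof}
The graph of the equalities has at least $m$ non-isolated vertices, so it contains a forest with at least $m/2$ edges. The equalities of a forest are independent.
\end{proof}

\section{Relations Between Bit-Optimal Encodings}\label{SectOptimal}

\thmmain*

\begin{proof}
The idea is to find a wide range of offsets that the given encoding hardly uses. The phrases with offsets above this range are few, so we can afford to rewrite them one by one. The phrases with offsets below it form a code with bounded memory, which we replace with interval coding.

Since $s$ can be spelled in $O(n)$ bits, we may assume that $\beta=O(n)$ and that $T=\lfloor\frac14\log^*n\rfloor$ exceeds any required constant. Put $w_1=T$ and $w_{j+1}=2^{w_j^2}$. Then $\log^*w_{j+1}\le\log^*w_j+2$, so $\log^*w_T\le2T+\log^*T$ and, therefore, $w_T\le\log\log n$.

The ranges $(w_j,w_{j+1}]$, $j\in[1..T]$, are disjoint. Hence, for some $w=w_j$, the phrases with offsets in $(w,2^{w^2}]$ have total length at most $n/T$. Call them \emph{middle} phrases. Note that $T\le w\le\log\log n$.

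Call a phrase \emph{large} if its length is at least $w^2$ or its offset exceeds $2^{w^2}$. In the latter case its codeword has at least $w^2-O(1)$ bits, so there are $O(n/w^2)$ large phrases. Let $\beta'$ be the total length of their codewords. Cut each maximal sequence of consecutive non-large phrases, at phrase borders, into \emph{chunks} of length less than $2w^2$, all but the last having length at least $w^2$. We obtain chunks $v_1,\ldots,v_m$ with $m=O(n/w^2)$.

Define the \emph{record} of a chunk as follows. It begins with a header of fixed size $O(w)$ containing the length of the chunk, the state of the decoder before the chunk, and the $w$ preceding letters (all of them if there are fewer). Then come the codewords of the phrases of the chunk; the codeword of each middle phrase is followed by the letters of this phrase.

A record can be decoded on its own. Indeed, $w\ge k$, so the current code is always known. A phrase with offset at most $w$ is copied from known letters, and every other phrase of the chunk is a middle one. The header tells us when to stop, so the records form a prefix-free set. Let $c(v)$ be the length of a shortest record decoding to $v$. By Kraft's inequality, $\sum_v2^{-c(v)}\le1$. Moreover,
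$$
\sum_ic(v_i)\le\beta-\beta'+O(mw)+O(n/T).
$$
Both $mw$ and $m\log\frac nm=O(\sqrt{mn})$ are $O(n/w)$. So, in the notation of Lemma~\ref{Interval},
\begin{equation}\label{EqChunks}
\sum_i\log d_i\le\beta-\beta'+O(n/T).
\end{equation}

Now we build a new parsing. The large phrases keep their tokens. A chunk $v_i$ equal to an earlier chunk becomes one phrase with offset $d_i$. The remaining chunks are spelled; they are distinct, so their total length is at most $2w^2\sigma^{2w^2}=n^{o(1)}$. Apart from the spelled letters, there are $O(n/w^2)$ phrases. By the assumption on the format, the logarithms of the offsets of the large phrases sum to at most $\beta'+O(n/w^2)$. Together with~\eqref{EqChunks}, this shows that the sum of $\log d$ over all these phrases is at most $\beta+O(n/T)$.

By Lemma~\ref{Doubling} and the conversion between pairs and triples, a phrase with token $(d,\ell,u)$ can be written in any of the four variants in
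$$
\log d+O\big(\log\log(d+3)+\log^2(\ell+2)\big)
$$
bits. The second term is $O(\sqrt{\ell+\log d})$, and the numbers $\ell+\log d$ sum to $O(n)$. By the Cauchy--Schwarz inequality, these terms contribute $O(\sqrt{n\cdot n/w^2})=O(n/T)$ bits in total. This proves the first claim. The second follows since each of the four encodings is itself a format satisfying the assumption.
\end{proof}

To match this bound, a string must use offsets from $\Omega(\log^*n)$ different ranges. The construction below has this property.

\thmtight*

\begin{proof}
Clearly $B\le\Bnon$, and Theorem~\ref{MainTheorem} gives $\Bnon-B=O(n/\log^*n)$. For the other upper bound, apply Lemma~\ref{Doubling} to an optimal parsing and put $x=2+n/B$. The tokens with $\ell\le x^2$ add $O(\log x)\sum\log(\ell+2)=O(B\log x)$ bits. Any other token adds $O(\sqrt\ell)=O(\ell/x)$ bits, which is $O(n/x)=O(B)$ in total. The same argument works for triples.

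For the lower bound we use many high powers of short random strings, called \emph{roots}. The example of~\cite{KS} also consists of powers, but here each root must be cheap to write once and expensive to repeat without overlaps. We take the roots from one random string $X$, used several times, and bring each root close to its power by a cascade of shorter and shorter copies.

\emph{Construction.} Let $e=2^\lambda$, where the integer $\lambda$ exceeds a sufficiently large constant, and let $r\ge4$ be a power of two with $\log^*r\le e$. Put
$$
m_0=1,\qquad m_{i+1}=\min\{r,\ e\cdot2^{\lceil\sqrt{m_i}\,\rceil}\},
$$
and let $h$ be the first index with $m_h=r$. All $m_i$ are powers of two. Until $r$ is reached, we have $m_{i+1}\ge\max\{2m_i,m_i^2\}$ and hence $m_{i+2}\ge2^{m_i}$. Therefore $h=O(\log^*r)=O(e)$ and $\sum_{i\le h}m_i^{-1/2}=O(1)$.

Let $X$ be a binary string of length $2\lambda^2r$. For each $\kappa\in[\lambda^2..\lambda^2{+}\lambda{-}1]$, view the prefix $X_\kappa=X[1..\kappa r]$ as a sequence of $r$ roots of length $\kappa$. For a root $u$, put $D_0(u)=u^e$. For a sequence $Y$ of $m_i$ roots, $i\ge1$, write $Y=Y_1\cdots Y_g$ with $m_{i-1}$ roots in each factor and put
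$$
D_i(Y)=Y\,D_{i-1}(Y_1)\cdots D_{i-1}(Y_g).
$$
Thus $|D_i(Y)|=(e+i)|Y|$. We call $D_h(X_\kappa)$ a \emph{pass}. The string $s$ consists of $X$ followed by all $\lambda$ passes. Its length is $N=\Theta(e\lambda^3r)$; note that $\log N=O(\lambda r)$.

\emph{Encoding with overlaps.} Spell $X$ in $O(\lambda^2r)$ bits. In a pass, the initial $X_\kappa$ is one phrase of $O(\log N)$ bits. For $i<h$, each of the $r/m_i$ substrings $D_i(Y)$ begins with $Y$, which we copy from the beginning of the enclosing substring $D_{i+1}(\cdot)$. The offset and the length are at most $(e+h)\kappa m_{i+1}$, so this takes $O(\lambda+\sqrt{m_i})$ bits. The rest of each power $u^e$ is one overlapping phrase of $O(\lambda)$ bits. A pass thus takes
$$
O(\log N)+\sum_{i<h}\frac r{m_i}\,O(\lambda+\sqrt{m_i})=O(\lambda r)
$$
bits. Hence $B,B_3=O(\lambda^2r)$ for every $X$.

\emph{Encoding without overlaps.} We show that, for some $X$, every parsing without overlaps spends $\Omega(\lambda^2r)$ bits on the phrases lying inside each pass. Call the powers $D_0(u)$ \emph{runs}. A run $R$ with root length $\kappa$ is \emph{imported} if some phrase copies $3\kappa$ consecutive letters of $R$ from positions preceding $R$.

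Suppose that $R$ is not imported. Consider a phrase whose intersection with $R$ begins after $t\ge0$ letters of $R$. Its source ends before the phrase, so at most the last $t$ letters of the source lie in $R$. Therefore the phrase copies fewer than $t+3\kappa$ letters of $R$ and, with its explicit letter, covers at most $t+3\kappa$ of them. It follows that, whenever $3\kappa\le y<|R|/12$, there are phrase borders in both $(y,3y]$ and $(4y,12y]$, counting from the beginning of $R$. The phrases between these borders have total length at least $y$. A phrase $f$ takes $\Omega(\log(|f|+1))$ bits, so together they take $\Omega(\log y)$ bits. Summing over $y=3\kappa\cdot12^j$ for $\Omega(\lambda)$ values $j=0,1,\ldots$, we see that the phrases inside $R$ take $\Omega(\lambda^2)$ bits.

It remains to choose $X$ so that every pass with at least $r/2$ imported runs takes more than $\lambda^2r/8$ bits. Let $X$ be uniformly random. By construction, each position of $s$ repeats a certain position of $X$, which we call its \emph{label}. The string $s$ is a concatenation of \emph{parts}: the string $X$, the prefixes $Y$ of the substrings $D_i(Y)$ with $i\ge1$, and the runs. Each part has length at least $4\lambda^2$.

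Take $3\kappa$ consecutive positions of a run $R$ with root length $\kappa$, and shift them by an offset $d$ to positions preceding $R$. Each label $x$ of $R$ occurs at three of the chosen positions $p,p+\kappa,p+2\kappa$. We claim that the three shifted positions cannot all have label $x$. Since $2\kappa<4\lambda^2$, two of them at distance $\kappa$ lie in the same part. If both have label $x$, this part is a run whose root length divides $\kappa$. All root lengths are in $[\lambda^2,2\lambda^2)$, so this run belongs to the same pass as $R$. But $R$ is the only run of this pass containing the label $x$. This contradiction proves the claim.

A \emph{certificate} for a pass is a set of at least $r/2$ of its runs, with such positions and such an offset for each run. It is \emph{valid} if the letters at all chosen positions equal the letters at the shifted positions. By the claim and Lemma~\ref{Equalities}, a fixed certificate is valid with probability at most $2^{-\lambda^2r/4}$.

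Suppose that a parsing imports at least $r/2$ runs of a pass and spends at most $\lambda^2r/8$ bits inside it. Then there is a valid certificate that can be written in $\lambda^2r/8+O(\lambda r)$ bits. Indeed, for each run, $O(\lambda)$ bits specify whether it is chosen, its $3\kappa$ positions, and whether the preceding chosen run is imported by the same phrase. We append the offset codeword of each importing phrase once. At most two of these phrases do not lie inside the pass, and their offsets take $O(\log N)=O(\lambda r)$ bits. The probability that some pass has such a short valid certificate is at most
$$
\lambda\cdot2^{\lambda^2r/8+O(\lambda r)-\lambda^2r/4}<1 .
$$
So a suitable $X$ exists, and for it $\Bnon,\Bnon_3=\Omega(\lambda^3r)$. Appending letters to $s$ does not affect this argument.

\emph{Choice of parameters.} Let $\varepsilon>0$ be a small constant. Take the least admissible $\lambda$ such that $e\ge\log^*n$ and $e\lambda\ge\varepsilon n/\beta$. Then either $e=O(\log^*n)$ or $e\lambda=\Theta(\varepsilon n/\beta)$. Since $\beta\ge\log^2n$, in both cases $r=4$ gives $N\le n$ if $\varepsilon$ is small and $n$ is large. Take the largest $r$ with $N\le n$ and append $n-N$ zeros to $s$. Then $n=\Theta(e\lambda^3r)$, and the zeros take $O(\log n)=O(\lambda r)$ bits with overlaps. We get
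$$
B,B_3=O\Big(\frac n{e\lambda}\Big)=O(\beta),\quad\Bnon,\Bnon_3=\Omega\Big(\frac ne\Big).
$$
As $\lambda$ exceeds a large constant, both $\Bnon-B$ and $\Bnon_3-B_3$ are $\Omega(n/e)$. In the first case this is $\Omega(n/\log^*n)$. In the second it is $\Omega(\beta\lambda)=\Omega(\beta\log(2+n/\beta))$.
\end{proof}

\section{Relations Between Greedy Encodings}\label{SectGreedy}

\thmgreedy*

\begin{proof}
We construct a sequence of auxiliary symbols that every greedy parsing reads two at a time. The pairs starting at odd positions will be cheap and those starting at even positions expensive. A prefix will select the parity for each parsing.

\emph{The sequence.} Let $v$ be a large integer and $Q=2^v$. The symbols are $p(g,i)$ and $q(h,i)$, where $g,h\in[1..Q]$ and $i\in\mathbb Z_v$. Fix a cyclic de Bruijn sequence $i_1,\ldots,i_{v^2}$, in which every ordered pair over $\mathbb Z_v$ occurs once. For $t\in\mathbb Z_v$, the \emph{segment} $(t,g,h)$ is the concatenation of the two-symbol \emph{words} $p(g,i)\,q(h,i+t)$ for $i=i_1,\ldots,i_{v^2}$. Concatenating all segments in the lexicographic order of $(t,g,h)$, we obtain a sequence $x_1\cdots x_N$ with $N=2v^3Q^2$. It has three properties.
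\begin{enumerate}[(a)]
\item Each word occurs in only one segment, and it occurs there $v$ times.
\item No three consecutive symbols occur twice.
\item If $j$ is even and $x_jx_{j+1}$ lies inside a segment, then this pair has no earlier occurrence at distance less than $Q$.
\end{enumerate}
Property (a) holds since a word determines $t,g,h$, and $i$. For (b), note that any three consecutive symbols contain a word. Different occurrences of a word are followed by different symbols, by the cyclic de Bruijn property. They are also preceded by different symbols, by the same property and because adjacent segments have different $h$. For (c), the pair occurs only once inside its segment, and two segments with the same $h$ are separated by at least $Q-1$ others.

\emph{The string.} The alphabet consists of $0$, $1$, $\$$, $\#$, $!$, $a$, $b_1$, $b_2$, $b_3$, $b_4$. Give the symbols distinct binary names of the same length $\Theta(v)$. Let $\id(x)$ be $\$$ followed by the name of $x$, and let $\varphi$ be the morphism $\varphi(x)=\id(x)\id(x)$. The \emph{dictionary} $\Delta$ is the concatenation of the strings $\varphi(xy)\#$ over all pairs of symbols $x,y$.

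Choose $r\in\{1,2\}$ and $k_0\in[1..4]$. For $k\in[1..4]$, let $r_k$ be $r$ if $k<k_0$, $r+1$ if $k=k_0$, and $r+2$ if $k>k_0$. Put $E_k=b_k\cdots b_4\,\varphi(x_1\cdots x_{r_k})\,\#$ and
\begin{multline*}
s=\Delta\,E_1E_2E_3E_4\;a^4b_1b_2\,!\\
a^{12}\,b_1b_2b_3b_4\,\varphi(x_1\cdots x_N).
\end{multline*}
Then $n=|s|=\Theta(Nv)$ and $v=\Theta(\log n)$.

The prefix preceding $\varphi(x_1\cdots x_N)$ has a parsing without overlaps into $O(Q^2v^2)$ phrases: spell the first occurrence of each $\varphi(x)$ and copy the others. Hence each greedy parsing has $O(Q^2v^2)$ phrases starting in this prefix, and they take $O(N)$ bits.

The letter $!$ occurs once, so all four parsings start a phrase right after it. They continue as follows (dots separate phrases):
$$
\begin{array}{lll}
1.&\text{LZ:}&a^4.a^8.\\
2.&\text{\LZtrip:}&a^5.a^7b_1.\\
3.&\text{novLZ:}&a^4.a^4.a^4b_1b_2.\\
4.&\text{nov\LZtrip:}&a^5.a^6.ab_1b_2b_3.
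\end{array}
$$
Thus the $k$th parsing starts a phrase at $b_k$. Since $r_1\le\cdots\le r_4$, this phrase copies exactly $b_k\cdots b_4\,\varphi(x_1\cdots x_{r_k})$.

Say that a phrase \emph{starts in $x_j$} if it starts in the first half of $\varphi(x_j)$ or at the first letter of the second half. So the next phrase of the $k$th parsing starts in $x_{r_k+1}$. We claim that a phrase starting in $x_j$, where $r<j\le N-2$, is followed by a phrase starting in $x_{j+2}$. Indeed, the dictionary provides a match up to the end of $\varphi(x_{j+1})$. On the other hand, $\id(x_j)\varphi(x_{j+1})\id(x_{j+2})$ has no earlier occurrence. Because of the letters $\$$, and since adjacent symbols differ, such an occurrence would come from the triple $x_jx_{j+1}x_{j+2}$. By (b) and $j>r$, this triple occurs neither earlier in the sequence nor in any $E_k$. This proves the claim.

Thus the phrases of the $k$th parsing start in the symbols $x_j$ with $j\equiv r_k+1\pmod2$, and each source contains an occurrence of $\id(x_j)\varphi(x_{j+1})$; we ignore the last phrase.

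If $r_k$ is odd, then $j$ is even. By (c), $\Omega(N)$ of the phrases with $j\ge N/2$ have offsets at least $Q$. They take $\Omega(Nv)=\Omega(n)$ bits.

If $r_k$ is even, then $x_jx_{j+1}$ is a word. Suppose that its segment is not the first one and contains an earlier occurrence of this word. That occurrence gives a non-overlapping match at least as long as the one in $\Delta$. So, by (a), the longest match is attained in the segment, and the phrase takes $O(\log v)$ bits. The other $O(N/v)$ phrases take $O(v)$ bits each. The total is $O(N\log v)=O(n\frac{\log\log n}{\log n})$.

Hence the parsing number $k_0$ is the only expensive one for $r=2$ and the only cheap one for $r=1$.

\emph{The last claim.} Suppose that one of the parsings takes $o(n\frac{\log\log n}{\log n})$ bits; then so does some LZ-type parsing. Only $o(n/\log n)$ of its phrases have offset or length greater than $\sqrt{\log n}$. Cut each maximal sequence of the other phrases into chunks whose codewords have at most $\frac12\log n$ bits in total and, except for the last chunk, at least $\frac14\log n$ bits. There are $o(n/\log n)$ chunks, each of length $O(\log^{3/2}n)$. A chunk is determined by its codewords and the $\lfloor\sqrt{\log n}\rfloor$ preceding letters, so at most $n^{1/2+o(1)}$ chunks are distinct. Spelling the first occurrence of each chunk and copying the others, we see that the LZ parsing has $z=o(n/\log n)$ phrases. By~\cite[Th.~1 and~3]{KS}, every greedy parsing has $O(z\log(2+\frac n{z\log_\sigma z}))=o(n/\log n)$ phrases, each taking $O(\log n)$ bits.
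\end{proof}

\section{Relations Between the Two Reading Directions}\label{SectReverse}

\thmreverse*

\begin{proof}
We interleave a random string with many rearranged copies of it. Each copy can be cheaply obtained from the original, which lies to its right, but not from the copies to its left.

Let $K$ be a large power of two. For $j\in[1..K]$, put $c_j=2^{K^{3j}}$ and $m_j=K\log c_j$. These numbers are powers of two and $4m_K\le c_1$. Let $\pi_j(Y)$ be obtained by cutting a string $Y$ into \emph{pieces} of length $m_j$ and listing the pieces in the opposite order. For $|Y|=c_1$, put $U_1(Y)=\pi_1(Y)\,Y$. For $|Y|=c_j$, $j>1$, write $Y=Y_1\cdots Y_g$ with all $|Y_i|=c_{j-1}$ and put
$$
U_j(Y)=\pi_j(Y)\,U_{j-1}(Y_1)\cdots U_{j-1}(Y_g).
$$
Our string is $s=U_K(X)$, where $X$ is a uniformly random binary string of length $c_K$. Thus $n=(K+1)c_K$. As before, each position of $s$ is labeled by a position of $X$.

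To encode the reversal of $s$, spell the second halves of all substrings $U_1(Y)$; this takes $O(n/K)$ bits. Each piece of the prefix $\pi_j(Y)$ of a substring $U_j(Y)$ occurs in one of these halves, at most $(K+1)c_j$ positions to the right. After reversal, it is a non-overlapping phrase of $O(\log c_j)=O(m_j/K)$ bits. So all four sizes for the reversal are $O(n/K)$.

Now we turn to $s$ itself. Call the prefix $P=\pi_j(Y)$ of a substring $U_j(Y)$ a \emph{block}. To the left of $P$, the labels of $P$ occur only in the blocks of the enclosing substrings $U_i(\cdot)$, $i>j$. In each such block they form a substring $\pi_i(Y)$, which we call a \emph{shadow} of $P$. The block $P$ is \emph{distant} if all its shadows end at least $c_{j+1}/K$ positions before it; the block with $j=K$ has no shadows and is distant. A block can fail to be distant only if its $U_j(Y)$ is among the first $1/K$ fraction of the substrings $U_j(\cdot)$ in the enclosing $U_{j+1}(\cdot)$. Hence the distant blocks have total length $(1-O(1/K))n$.

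Fix a distant block $P=\pi_j(Y)$. Align a substring of $P$ of length $4m_j$ with a substring of a shadow. The latter meets at most two pieces of the shadow. Within a piece, the difference between label and position is constant, and in $P$ these constants are distinct for distinct pieces. So at most $2m_j$ aligned pairs have equal labels. By Lemma~\ref{Equalities}, the two substrings are equal with probability at most $2^{-m_j}=c_j^{-K}$. There are at most $Kc_j^2$ alignments. Therefore, with probability at least $1-1/K$, the block $P$ has no common substring of length $4m_j$ with any shadow.

Assume this, and suppose that a parsing of one of the four types spends $\beta$ bits on the phrases inside $P$. Given the letters of $X$ outside $Y$, we can restore $P$ from left to right from the following description:
\begin{itemize}
\item the type of the parsing and the codewords of the phrases inside $P$;
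\item the tokens of the at most two other phrases meeting $P$, trimmed to $P$, which take $O(\log n)=O(c_j/K)$ bits;
\item the values of all letters of $P$ copied from shadows.
\end{itemize}
Within $P$, a phrase copies fewer than $4m_j$ letters from each shadow. In particular, it does not copy a whole shadow, so it copies from at most two shadows and contributes fewer than $8m_j$ letters to the last item. If it contributes any, its offset is at least $c_{j+1}/K$ and its codeword has at least $K^2m_j/2$ bits. Hence the description has at most $(1+16/K)\beta+O(c_j/K)$ bits.

Given the letters outside $Y$, the block $P$ is uniformly distributed. So, with probability at least $1-1/K$, it has no description shorter than $c_j-\log K$ bits. Altogether, with probability at least $1-2/K$, every parsing spends at least $(1-O(1/K))|P|$ bits inside $P$. By linearity of expectation, for some $X$ the blocks with this property have total length $(1-O(1/K))n$. Blocks are disjoint, so all four sizes for $s$ are at least $(1-O(1/K))n$. It remains to let $K$ tend to infinity.
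\end{proof}

\section{Concluding Remarks}\label{SectConclusion}

Over a fixed alphabet, the belief that the variants of LZ77 are equivalent turns out to be exactly right for the compression ratio of bit-optimal encodings, although it is wrong for numbers of phrases and for greedy encodings. The equivalence is asymptotic: $\log^*n\le5$ for every real file, and Theorem~\ref{TightTheorem} shows that no better rate holds in the worst case.

Several questions remain open. Theorem~\ref{MainTheorem} does not cover formats that can reuse a recent offset at a low cost, as LZMA and Zstandard do; it would be interesting to classify such formats by their compression ratios. We do not know whether $|B-B_3|$ can be as large as $\Omega(n/\log^*n)$, or what the tight bounds are when the alphabet grows with $n$. Finally, we have not tried to minimize the alphabet in Theorem~\ref{GreedyTheorem}.

\end{document}
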